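# CONTINUA OF RELATIVE MAXIMA AND THE GENERALIZED MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brock and Dechert select the optimum of a non-concave discounted control problem from the set $P(x)$ of initial costates whose paths satisfy the Euler equation and the transversality condition. We ask how large this set can be, for $C^\infty$ objective functions that are regularly concave and superlinear in the rate of change of the state. With $n\ge3$ state variables there is a $C^2$-open set of problems in which $P(x)$ contains a cell of dimension $\lfloor n/3\rfloor$ for all $x$ in an open set. Every path in the cell is a strict relative maximum for the uniform distance, and the values of these paths fill an interval.

In the other direction, the costates whose paths stay in a given compact set have box dimension at most $h/r$ for almost every $x$, where $h$ is the topological entropy of those paths and $r$ is the discount rate. Examples on compact state manifolds attain this bound at every positive integer.

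## I. Introduction

In this paper we study the set of all paths that satisfy the necessary conditions of an infinite horizon control problem whose objective function is not concave in the state. Brock and Dechert [5] label these paths by their initial costates, which form a set $P(x)$. Extending a lemma of Skiba [17], they show that each path has value $H(x,p)/r$, where $H$ is the Hamiltonian. It follows that an optimal costate is an extreme point of $P(x)$. With one state variable this Generalized Maximum Principle leaves at most two paths to compare. With several, its usefulness depends on the size of $P(x)$, about which they prove only compactness.

There are good reasons to expect $P(x)$ to be small. Over a finite horizon, Sard's theorem shows that the solutions of the necessary conditions are isolated for almost every initial state. At a steady state the characteristic roots come in pairs $\lambda,\ r-\lambda$ (Kurz [13]), so at most half of them are stable. Continua of equilibrium paths are therefore usually traced to distortions such as externalities, as in Benhabib and Farmer [3].

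We show that this expectation fails with three or more state variables. A single optimizer can face a connected family of strict relative maxima, all starting from the same state and with continuously varying values. No small change in the objective function, the discount rate or the initial state removes the family. We also find the price of such a family: each of its dimensions requires $r$ units of topological entropy.

The closest earlier work concerns flows that multiply a symplectic form by $e^{rt}$, as the state-costate flow does.

On a compact state space the union of the sets $P(x)$ is the global attractor of the reversed flow, studied by Marò and Sorrentino [14]. Arnaud, Humilière and Viterbo [2] construct a canonical invariant subset of dimension at least $n$. Arnaud and Fejoz [1] ask what can be said about the size of the global attractor. They use Yomdin's theory to show that invariant *submanifolds* of small entropy are isotropic. We borrow that use of Yomdin's theory, but our bound applies to compact invariant sets with no regularity. For hyperbolic measures on surfaces a bound of the same form follows from Young's formula [21]. The inequality of Montrucchio and Sorger [16] runs the other way, since it bounds from above the entropy of optimal paths in concave models.

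Non-isotropic invariant sets built from hyperbolic systems appear in Mitsumatsu [15], Huang [12] and [1], and Hozoori [11] studies persistence in four dimensional examples of this kind. Gidea, de la Llave and Seara [9] describe the geometry of normally hyperbolic manifolds and their stable manifolds. For our purpose the Hamiltonian must also be convex in the costate, the stable manifold must meet the costate spaces in cells, and its paths must be relative maxima.

Section II gives the dimension bound and an example, solved completely, which attains it. Section III turns that example into an open set of problems in $\mathbb R^n$.

## II. The Size of the Set of Costates

Let the state space $X$ be $\mathbb R^n$ or any smooth $n$-dimensional manifold, and let $r>0$. The problem is

$$\sup\int_0^\infty e^{-rt}f(x,\dot x)\,dt\qquad\text{subject to: } x(0)=x_0, \tag{1}$$

over piecewise $C^1$ paths. We assume throughout:

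**(F)** $f$ is $C^\infty$, the matrix $f_{vv}(x,v)$ is negative definite, and $f(x,v)/|v|\to-\infty$ as $|v|\to\infty$, locally uniformly in $x$.

Then $H(x,p)=\max_v\{f(x,v)+pv\}$ is $C^\infty$, and the Euler equation is equivalent to

$$\dot x=H_p,\qquad \dot p=rp-H_x. \tag{2}$$

Write $\phi_t$ for the flow of (2), and fix a compact set $K\subset X$. A *candidate* is a solution of (2) on $[0,\infty)$ which has $x(t)\in K$ for all $t$ and satisfies the transversality condition

$$\lim_{t\to\infty}e^{-rt}H(x(t),p(t))=0. \tag{3}$$

Let $\Gamma$ be the set of initial points of candidates, and let $P(x)=\{p\mid(x,p)\in\Gamma\}$.¹ The first assertion of the following lemma is Lemma 1 of [5].

**Lemma 1:** The value of the candidate starting at $(x,p)$ is $H(x,p)/r$. The set $\Gamma$ is compact and forward invariant. It consists of the points whose forward orbits are bounded and have their states in $K$.

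All proofs are collected in the appendix. Let $\dim$ denote upper box dimension, which is at least as large as Hausdorff dimension. Let $h$ be the topological entropy of $\phi_1$ on $\Gamma$. This is the exponential growth rate, in $T$, of the number of candidates that can be told apart by time $T$.

**Theorem 1** (Dimension Bound): Under (F),

$$\dim\Gamma\le n+\frac hr,\qquad\text{and}\qquad \dim P(x)\le\frac hr\ \text{ for almost every } x.$$

In particular, if $h<r$ then $P(x)$ is totally disconnected for almost every $x$.

The proof rests on the two forms

$$\beta=p\,dx-r^{-1}dH,\qquad \omega=d\beta=dp\wedge dx.$$

Contracting $\omega$ with the vector field (2) gives $\dot p\,dx-\dot x\,dp=r\beta$. Hence $\beta$ vanishes on that field, and Cartan's formula gives

$$\phi_t^*\beta=e^{rt}\beta,\qquad \phi_t^*\omega=e^{rt}\omega. \tag{4}$$

The bound on $\dim\Gamma$ uses only the second identity. It therefore holds for every compact forward invariant set of a $C^\infty$ flow that satisfies this identity on a $2n$-dimensional symplectic manifold.

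**Corollary:** If $f_v(x,0)$ is the differential of a function on $X$, then $h=0$, and so $\dim P(x)\le 0$ for almost every $x$. This applies whenever $X$ is an interval, and also to adjustment cost models of the form $f=R(x)-C(\dot x)$ on $\mathbb R^n$.

### An Example

Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with eigenvalues $e^{\pm\ell}$, $\ell>0$. Let $\xi,\eta$ be linear coordinates along its expanding and contracting directions. Form a compact three dimensional manifold $M$ from $\mathbb T^2\times\mathbb R$ by identifying $(y,z+\ell)$ with $(Ay,z)$. The forms $dz$, $e^zd\xi$ and $e^{-z}d\eta$ are well defined on $M$.² Take $K=M$, $r=2$, and

$$f=-\tfrac12\left[\dot z^2+(e^z\dot\xi+5)^2+(e^{-z}\dot\eta)^2\right]. \tag{5}$$

The state drifts, and the planner pays a quadratic cost for altering the drift. The unique optimal policy is to leave it alone.

Write the costate as $p=a\,dz+b\,e^zd\xi+c\,e^{-z}d\eta$. Then $H=\frac12(a^2+b^2+c^2)-5b$, and (2) becomes

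$$\dot z=a,\qquad e^z\dot\xi=b-5,\qquad e^{-z}\dot\eta=c, \tag{6}$$

$$\dot a=2a+b(b-5)-c^2,\qquad \dot b=(2-a)b,\qquad \dot c=(2+a)c. \tag{7}$$

Since (7) does not involve the state, it can be studied with a phase diagram. In the plane $c=0$ there are sources at $(0,0)$ and $(2,4)$ and a saddle at $(2,1)$. We shall see that the stable manifold of the saddle joins the two sources, and that its closure $J$ is $P(x)$.

**Theorem 2:** Let $k\ge1$, $X=K=M^k$ and $r=2$, and let $f$ be the sum of $k$ copies of (5). Then $h=kr$, and for every $x$ the set $P(x)=J^k$ is homeomorphic to $[0,1]^k$. Both bounds of Theorem 1 hold with equality. The values of the candidates fill an interval, and $P(x)$ has a continuum of extreme points, of which exactly one is optimal.

Thus the extreme point test, which leaves two paths in one dimension, can leave a continuum in three.

The mechanism has a simple interpretation. Along the paths that approach the saddle, $z$ grows like $2t$, so $\xi(t)$ converges on the covering space. The different candidates steer toward different limits. The shadow price $be^z$ of such a target grows at the rate of discount. A transversality condition is meant to exclude exactly this kind of bubble. Here, however, distances in the $\xi$ direction are stretched at the same rate, and the price $b$ per unit of distance stays bounded.

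## III. Continua of Relative Maxima: The Persistent Case

The example has a great deal of symmetry and an unusual state space. In this section we show that the continuum of candidates depends on neither, and that second order conditions do not eliminate it. From now on $X=\mathbb R^n$.

**Definition:** A path $x(t)$ is a *strict relative maximum* if, for some $\varepsilon>0$, it has a strictly higher value than every other path $y(t)$ with $y(0)=x(0)$ and $\sup_{t\ge0}|y(t)-x(t)|\le\varepsilon$. No restriction is placed on $\dot y$.

Our unperturbed objective functions have the form

$$f(x,v)=-\tfrac12\,(v-Y(x))^{\top}G(x)\,(v-Y(x)), \tag{8}$$

with $Y$ and $G$ smooth and $G$ positive definite.

**Theorem 3** (Persistent Continuum): Let $k\ge1$, $n\ge3k$ and $r^0>0$. There are a function $f^0$ of the form (8), compact sets $K\subset\mathbb R^n$ and $K'\subset\mathbb R^{2n}$, and a nonempty open set $O\subset\mathbb R^n$ with the following property. Suppose that $f$ satisfies (F) and that $\|f-f^0\|_{C^2(K')}+|r-r^0|$ is sufficiently small. Then for every $x\in O$:

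(i) $P(x)$ contains a $C^1$ embedded $k$-dimensional cell;

(ii) the path of every costate in this cell is a strict relative maximum;

(iii) the value $H(x,p)/r$ has no critical point on the cell, so these paths take a whole interval of values.

Parts (i) and (ii) are compatible because paths with nearby initial costates eventually separate. By Theorem 1, all of these problems have $h\ge kr$. After a translation, $K$ may be taken to lie in the positive orthant.

Part (ii) is proved with a discounted form of the classical Riccati test. For a smooth function $Q(x,p)$ whose values are symmetric matrices, let

$$\mathcal R(Q)=\dot Q-rQ+H_{xx}+H_{xp}Q+QH_{px}+QH_{pp}Q,$$

where $\dot Q$ is the derivative along (2).

**Lemma 2:** If $\mathcal R(Q)$ is negative definite on a compact set $Z$, then the path of every solution of (2) that stays in $Z$ for $t\ge0$ is a strict relative maximum.

The main step is to move a piece of the example into $\mathbb R^3$. We change the drift so that one closed orbit repels, which is Smale's "derived from Anosov" construction [18]. We then delete that orbit. What remains of $M$ is the complement of the figure eight knot (see Birman and Williams [4]). The change can be made without disturbing the phase diagram in the plane $c=0$.

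**Lemma 3:** For $n=3$ and $r=2$ there are a function $f_1$ of the form (8) and a compact connected smooth four dimensional manifold with corners $N\subset\mathbb R^6$ such that:

(a) the field (2) is tangent to $N$ and points strictly inward on each boundary face;

(b) for $t\ge0$, $D\phi_t$ has norm at most $Ce^{2t}$ on $TN$, and the map it induces on $\mathbb R^6/TN$ has an inverse of norm at most $Ce^{-9t/4}$;

(c) the map $(x,H):N\to\mathbb R^4$ has an invertible derivative everywhere;

(d) $\mathcal R(Q)$ is negative definite on $N$ for some $Q$.

The Corollary shows that Theorem 3 has no analogue for $n=1$. We have not settled the case $n=2$, and we do not know the largest dimension of a persistent cell for a given $n$.

## IV. Appendix

We use three known results. Let $I=[0,1]^m$ and fix an integer $j\ge2$. The *size* of a $C^j$ map is the largest supremum norm of its derivatives of orders $1,\dots,j$. The symbol $c_0$ denotes constants that depend only on $j$ and $m$.

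**(A)** *The algebraic lemma* (Yomdin [19], Gromov [10]; complete proof in Burguet [6]). Let $\Pi:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most $j$. Then $\{y\in I\mid|\Pi(y)|\le5/4\}$ is the union of the images of at most $c_0$ maps $\theta:I\to I$ such that $\theta$ and $\Pi\circ\theta$ have size at most $1$.

**(B)** *The quantitative Sard theorem* (Yomdin and Comte [20, Ch. 9]), in a weakened form. Let $\sigma:I\to\mathbb R^m$ have size at most $1$, and let $s_1\ge\dots\ge s_m$ be the singular values of $D\sigma$. Let $0<\delta\le1$ and $\lambda_1\ge\dots\ge\lambda_m\ge\delta$. Then the image of the set where $s_i\le\lambda_i$ for all $i$ can be covered by $c_0\,\delta^{-m/j}\prod_i(\lambda_i/\delta)$ balls of radius $\delta$.

**(C)** *Persistence of invariant manifolds* (Fenichel [8], with time reversed). Let a smooth vector field be tangent to a compact connected smooth manifold with boundary $N$, and point strictly inward on the boundary. Suppose that $D\phi_t$ has norm at most $Ce^{\alpha t}$ on $TN$, and that the map induced on the normal bundle has an inverse of norm at most $Ce^{-\alpha't}$, where $\alpha'>\alpha>0$. Then every field that is sufficiently $C^1$ close near $N$ has a forward invariant $C^1$ manifold. This manifold is the image of an embedding of $N$ which tends to the inclusion in $C^1$ as the perturbation tends to zero.

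**LEMMA 1:** Along (2) we have $\dot H=rp\dot x$ and $f=H-p\dot x$. Therefore

$$\frac{d}{dt}\left(e^{-rt}H\right)=-re^{-rt}f. \tag{A.1}$$

Integrating and using (3) gives the value.

Every tail of a candidate is a candidate. Hence $H\le\bar f$ along it, where $\bar f$ is the maximum of $f$ over states in $K$. The set $\{x\in K,\ H\le\bar f\}$ is compact, because $H(x,p)\ge|p|+\min_{|v|\le1}f(x,v)$. Conversely, every bounded forward orbit satisfies (3). So $\Gamma$ is the set of points whose forward orbits stay in this compact set, and it is closed. ///

**THEOREM 1:** Let $m=2n$ and $\alpha>0$. Give the phase space a Riemannian metric, and choose $\Lambda>0$ with $\|D\phi_t\|\le e^{\Lambda t}$ on $\Gamma$ for $t\ge0$. Choose $j$ so that $\Lambda m/j<\alpha$ and $rm/j<\alpha$. Let $B_1,B_2$ be the closed balls of radii $1$ and $2$ about the origin of $\mathbb R^m$.

*Step 1: Yomdin's covering.* For $\zeta\in\Gamma$ use the chart $e_\zeta(y)=\exp_\zeta(\varepsilon y)$. Fix a positive integer $\tau$, to be chosen below. If $\varepsilon$ is small, then for all $\zeta\in\Gamma$ the map
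$$g_\zeta=e_{\phi_\tau\zeta}^{-1}\circ\phi_\tau\circ e_\zeta$$
is defined on $B_2$ and has size at most $2e^{\Lambda\tau}$.

Let $\sigma:I\to B_2$ have size at most $1$, so that $g_\zeta\sigma$ has size at most $c_0e^{\Lambda\tau}$. Cut $I$ into at most $c_0e^{\Lambda\tau m/j}$ equal cubes and rescale each to $I$. This can be done so that, on each cube, $g_\zeta\sigma$ differs from a Taylor polynomial $\Pi$ by at most $1/4$ in $C^j$ norm. Points sent into $B_1$ then satisfy $|\Pi|\le5/4$, and points with $|\Pi|\le5/4$ are sent into $B_2$.

Apply (A), and subdivide each resulting cube into $c_0$ smaller ones. This covers $(g_\zeta\sigma)^{-1}(B_1)$ by the images of at most $\kappa=c_0e^{\Lambda\tau m/j}$ maps $\theta:I\to I$ with two properties:

- $g_\zeta\sigma\theta$ maps $I$ into $B_2$ and has size at most $1$;
- $\sigma'\theta$ has size at most $1$ whenever $\sigma'$ does.

Since $c_0$ does not depend on $\tau$, we may choose $\tau$ so that $\kappa\le e^{\alpha\tau}$. We then fix $\varepsilon$. From here on, constants $C$ may depend on these choices, but not on $\zeta$ or on the time $T$ below.

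Let $T$ be a multiple of $\tau$. The *Bowen ball* about $\zeta$ consists of the points whose orbits are within $\varepsilon$ of the orbit of $\zeta$ at times $0,\tau,\dots,T$. Cover $B_1$ by $c_0$ small cubes, and iterate the construction along the orbit of $\zeta$. The Bowen ball is then covered by $Ce^{\alpha T}$ sets $e_\zeta\sigma(I)$, where both $\sigma$ and
$$\tilde\sigma=e_{\phi_T\zeta}^{-1}\circ\phi_T\circ e_\zeta\circ\sigma$$
map $I$ into $B_2$ and have size at most $1$. By the definition of entropy, $Ce^{(h+\alpha)T}$ Bowen balls cover $\Gamma$.

*Step 2: pairing the singular values.* Put $\delta=e^{-rT}$, and let $\Omega$ be the matrix of $e_\zeta^*\omega$. Both $\Omega$ and $\Omega^{-1}$ are bounded on $B_2$, uniformly in $\zeta$. By (4),
$$(e_\zeta\sigma)^*\omega=\delta\,(e_{\phi_T\zeta}\tilde\sigma)^*\omega,$$
and so $\|D\sigma^{\top}\Omega\,D\sigma\|\le C\delta$. We claim that at each point of $I$,

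$$s_i\,s_{m+1-i}\le C\delta\qquad(1\le i\le n). \tag{A.2}$$

We may assume that $s_{m+1-i}>0$. Let $F_l$ be the span of the first $l$ left singular vectors of $D\sigma$. The dimensions of $\Omega F_i$ and $F_{m+1-i}$ sum to $m+1$. Hence there is a unit vector $w\in F_i$ with $\Omega w\in F_{m+1-i}$. Write $w=D\sigma\,v$ and $\Omega w=D\sigma\,v'$, where $|v|\le1/s_i$ and $|v'|\le|\Omega w|/s_{m+1-i}$. Then

$$|\Omega w|^2=v'^{\top}D\sigma^{\top}\Omega\,D\sigma\,v\le\frac{C\delta\,|\Omega w|}{s_i\,s_{m+1-i}}.$$

Since $|\Omega w|$ is bounded below, (A.2) follows.

*Step 3: counting.* At each point of $I$, let $\lambda_i$ be the smallest of the numbers $\delta,2\delta,4\delta,\dots$ that is at least $s_i$. Since $s_i\le C$, at most $C(1+T)^m$ sequences $(\lambda_i)$ occur. By (A.2), each satisfies $\lambda_i\lambda_{m+1-i}\le C\delta$, and therefore
$$\prod_i(\lambda_i/\delta)\le C\delta^{-n}.$$
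Apply (B) to each sequence, and note that $\delta^{-m/j}\le e^{\alpha T}$. Together with Step 1, this covers $\Gamma$ by

$$C(1+T)^m\,e^{(h+3\alpha)T}\,\delta^{-n}$$

sets of diameter at most $C\delta$. The values of $\delta$ form a geometric sequence, so $\dim\Gamma\le n+(h+3\alpha)/r$. Now let $\alpha\to0$.

*Step 4: slicing.* Let $d>h/r$. For each $l\ge1$, cover $\Gamma$ by $C2^{l(n+d)}$ closed balls of radius $2^{-l}$. Let $\nu_l(x)$ be the number of these balls that meet the costate space over $x$. Each ball projects to a set of volume at most $C2^{-ln}$, so $\int\nu_l\,dx\le C2^{ld}$. Thus $\sum_l l^{-2}2^{-ld}\nu_l(x)$ is integrable, and hence finite almost everywhere. Wherever it is finite, $\dim P(x)\le d$. Let $d$ decrease to $h/r$ along a sequence. ///

**COROLLARY:** Let $-f_v(x,0)=dU(x)$. Then $H_p(x,dU(x))=0$, and strict convexity of $H$ in $p$ gives

$$\frac d{dt}(H-rU)=r\,(p-dU(x))\,H_p(x,p)\ge0,$$

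with equality only when $p=dU(x)$ and $\dot x=0$. So $\phi_1$ strictly increases $H-rU$ except at rest points. Every invariant probability measure on $\Gamma$ is therefore carried by rest points, and $h=0$ by the variational principle. ///

**THEOREM 2:** First let $k=1$. By Lemma 1, $P(x)$ is the set of points with bounded forward orbits under (7).

We have $\frac d{dt}(bc)=4bc$, so $bc\equiv0$ on such an orbit. Suppose that $c(0)\ne0$. Then $c$ never vanishes, so $b\equiv0$ and $\dot a=2a-c^2$. Boundedness forces $a\ge0$ at all times. But then $|c(t)|\ge|c(0)|e^{2t}$, a contradiction. Hence $c=0$, and $P(x)$ is the set $J$ of points with bounded forward orbits under

$$\dot a=2a+b(b-5),\qquad\dot b=(2-a)b. \tag{A.3}$$

The rest points of (A.3) are $(0,0)$, $(2,1)$ and $(2,4)$. Their Jacobians are

$$\begin{pmatrix}2&-5\\0&2\end{pmatrix},\qquad\begin{pmatrix}2&-3\\-1&0\end{pmatrix},\qquad\begin{pmatrix}2&3\\-4&0\end{pmatrix}.$$

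The first and third are sources. The second is a saddle with roots $3$ and $-1$ and stable direction $(1,1)$.

Since $f\le0$, the set $J$ lies in the disc
$$D=\{H\le0\}=\{a^2+(b-5)^2\le25\},$$
and (A.1) shows that $D$ is backward invariant. Dividing the field (A.3) by $b$ gives a field with divergence $2/b$. So the flow multiplies the measure $da\,db/b$ on $\{b>0\}$ by $e^{2t}$. This measure is finite on $D$, because $a^2\le10b$ there. Consequently $D$ contains no invariant Jordan curve, since the interior of one would be an invariant set of finite positive measure.

In particular, $D$ contains no closed orbit and no homoclinic loop. By the Poincaré–Bendixson theorem, each nonconstant orbit in $J$ tends to the saddle as $t\to\infty$ and to a source as $t\to-\infty$. The two stable separatrices belong to $J$. They cannot come from the same source, for they would then form an invariant Jordan curve. Thus $J$ is an arc from $(0,0)$ to $(2,4)$, smooth except possibly at its ends. The values at the two ends are $0$ and $-5$, so every value between them occurs.

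The three rest points are not collinear. Hence there is an open set of linear functionals that are larger at the saddle than at either end of $J$. Each attains its maximum over $J$ at an extreme point which is not an end, and it annihilates the tangent to $J$ there. Functionals that are not proportional give different points. So there is a continuum of extreme points. Only $p=0$ is optimal, since $f=-\frac12(a^2+b^2+c^2)$ along solutions.

It remains to compute the entropy. Every ergodic invariant measure on $\Gamma=M\times J$ lies over one of the three rest points. Over $(0,0)$, the flow (6) translates each torus $z=\text{const}$, and its entropy is zero. Over $(2,b)$, the diffeomorphism of $M$ given by $\xi\mapsto\xi+\frac12(b-5)e^{-z}$ turns (6) into $\dot z=2$, $\dot\xi=\dot\eta=0$. This is the suspension of $A$ with return time $\ell/2$. Since $A$ has entropy $\ell$, the suspension has entropy $2$. Hence $h=2=r$.

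For general $k$ the flow is a product. So $P(x)=J^k$ and $h=kr$, and products of extreme points are extreme. The sets $\Gamma$ and $P(x)$ contain manifolds of dimensions $n+k$ and $k$, which gives equality in Theorem 1. ///

**LEMMA 2:** Let $(x(t),p(t))$ stay in $Z$, and let $\mathcal R(Q)\le-4\theta\,\mathrm{Id}$ on $Z$, with $\theta>0$. Put $\Delta=y-x(t)$ and

$$W(t,y)=r^{-1}H+p\Delta+\tfrac12\Delta^{\top}Q\Delta,$$

where $H$, $p$ and $Q$ are evaluated along the solution. Expand $H(x+\Delta,p+Q\Delta)$ to second order, and use (2) and $\dot H=rp\dot x$. The constant and linear terms cancel, leaving

$$W_t-rW+H(y,W_y)=\tfrac12\Delta^{\top}\mathcal R(Q)\Delta+O(|\Delta|^3)\le-\theta|\Delta|^2$$

for $|\Delta|\le\varepsilon$. By compactness, $\varepsilon$ can be chosen independently of $t$.

Now let $y(t)$ start at $x(0)$ and stay within $\varepsilon$ of $x(t)$. By the definition of $H$,

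$$f(y,\dot y)\le H(y,W_y)-W_y\dot y\le rW-\frac d{dt}W(t,y(t))-\theta|\Delta|^2.$$

Multiply by $e^{-rt}$ and integrate. Since $W$ is bounded along $y$,

$$\int_0^\infty e^{-rt}f(y,\dot y)\,dt\le r^{-1}H(x(0),p(0))-\theta\int_0^\infty e^{-rt}|y-x|^2\,dt.$$

The first term on the right is the value of $x(t)$, by Lemma 1. ///

**LEMMA 3:** *Construction.* Put $u=e^z\xi-2$ and $s=e^{-z}\eta$. The curve $\gamma=\{u=s=0\}$ is the image of the circle $\xi=\eta=0$ under the diffeomorphism $\xi\mapsto\xi+2e^{-z}$ of $M$. For small $\rho>0$, the functions $(u,s,z\bmod\ell)$ are coordinates on a tube $u^2+s^2<4\rho^2$ about $\gamma$.

Let $q=(u^2+s^2)/\rho^2$. Choose a smooth nonincreasing function $\chi$ with $\chi(q)=2-q$ for $q\le3/2$ and $\chi(q)=0$ for $q\ge3$. Define
$$g=2s\chi(q),\qquad R=\{u^2+2s^2<\tfrac32\rho^2\},$$
and extend $g$ by zero to $M$.

Let $f_1$ be (5) with $e^{-z}\dot\eta$ replaced by $e^{-z}\dot\eta-g$. This adds $gc$ to the Hamiltonian. The equations for $z$ and $\xi$ are unchanged, and those for $a$ and $b$ change by multiples of $c$. The remaining two become

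$$e^{-z}\dot\eta=c+g,\qquad\dot c=(2+a-g_s)\,c, \tag{A.4}$$

where $g_s=e^zg_\eta$. So $\{c=0\}$ is still invariant, and (A.3) still holds on it.

We have $g_s=2\chi+4\chi's^2/\rho^2$. For $q\ge3/2$ this is at most $2\chi\le1$. For $q\le3/2$ it equals $4-2(u^2+3s^2)/\rho^2$. Therefore

$$g_s\le1\quad\text{on } M\setminus R. \tag{A.5}$$

Let $J_0$ be a compact subarc of $J$ with the saddle in its interior, and set

$$N=\{x\in M\setminus R,\ (a,b)\in J_0,\ c=0\}.$$

We take $J_0$ short enough that $a\ge3/2$ and $b\ge1/2$ on it, and shorten it further as needed.

*Proof of (a).* The field points inward at the two ends of $J_0$. When $(a,b)=(2,1)$ and $q\le3/2$, we have $\dot u=2u$ and $\dot s=2s(1-q)$. On $\partial R$ put $w=s^2/\rho^2$, so that $q=\frac32-w$. Then

$$\frac d{dt}(u^2+2s^2)=4\rho^2\left(\tfrac32-3w+2w^2\right)>0.$$

By compactness this derivative remains positive on $\partial R\times J_0$ when $J_0$ is short.

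*Proof of (c).* On $N$ the Hamiltonian depends only on $(a,b)$. At the saddle its derivative in the stable direction is $(2,-4)\cdot(1,1)=-2$. So $dH$ does not vanish on the tangent to a short $J_0$.

*Proof of (b).* A tangent vector to $N$ has components $\pi=(\delta a,\delta b)$, which is tangent to $J_0$, together with $\delta z$, $\mu=e^z\delta\xi$ and $\nu=e^{-z}\delta\eta$. Under the linearized flow $\pi$ decays exponentially. Since $\frac d{dt}\delta z=\delta a$, the component $\delta z$ stays bounded. By (4), the quantity

$$\beta=a\,\delta z+b\mu-\tfrac12dH(\pi) \tag{A.6}$$

is multiplied by $e^{2t}$, and this determines $\mu$. Finally,
$$\dot\nu=(g_s-a)\nu+O(|\delta z|+|\mu|),$$
where $g_s-a\le-1/2$ by (A.5). It follows that $\|D\phi_t|_{TN}\|\le Ce^{2t}$. It also follows that $D\phi_t$ is bounded, uniformly in $t\ge0$, on the invariant three dimensional bundle
$$E=TN\cap\ker\beta.$$

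As coordinates on the normal bundle take $\delta c$ and the component of $(\delta a,\delta b)$ normal to $J_0$. In these coordinates the linearized system is triangular with bounded coefficients. One diagonal entry is $2+a-g_s\ge5/2$. The other equals $3$ at the saddle, so it is at least $5/2$ on a short $J_0$. The inverse of the normal map therefore has norm at most $C(1+t)e^{-5t/2}$, which proves (b).

*Passage to $\mathbb R^3$.* The manifold $M\setminus\gamma$ is the once punctured torus bundle with monodromy $A$. It is diffeomorphic to the complement of the figure eight knot in $S^3$, and hence to an open subset of $\mathbb R^3$. There $f_1$ has the form (8). Using a partition of unity, extend $G$ and $Y$ from a neighborhood of the compact set $M\setminus R$ to all of $\mathbb R^3$. A change of state variables preserves $H$, $\beta$, $\omega$ and the flow, so (a)–(c) continue to hold.

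*Proof of (d).* The form $\omega$ vanishes on $E$, because it is multiplied by $e^{2t}$ while $D\phi_t$ is bounded on $E$. By (A.6) and the proof of (c), $E$ contains no nonzero vector with $\delta x=0$. Hence
$$E=\{\delta p=Q_0\,\delta x\}$$
for a smooth symmetric $Q_0$ on $N$. The invariance of $E$ under the linearization of (2) is the equation $\mathcal R(Q_0)=0$.

On $E$ the linearized flow is $\frac d{dt}\delta x=A_0\,\delta x$, where $A_0=H_{px}+H_{pp}Q_0$. Its fundamental matrix $\Phi_t$ is uniformly bounded. Define a smooth symmetric matrix function on $N$ by
$$L=\int_0^Te^{-2t}\Phi_t^{\top}\Phi_t\,dt.$$
Differentiating along orbits gives

$$\dot L-2L+A_0^{\top}L+LA_0=e^{-2T}\Phi_T^{\top}\Phi_T-\mathrm{Id}\le-\tfrac12\,\mathrm{Id}$$

when $T$ is large. Therefore
$$\mathcal R(Q_0+\varepsilon L)\le-\tfrac\varepsilon2\,\mathrm{Id}+\varepsilon^2LH_{pp}L,$$
which is negative definite for small $\varepsilon>0$. Let $Q$ be any smooth symmetric extension of $Q_0+\varepsilon L$ off $N$. Since the field is tangent to $N$, the choice of extension does not affect $\mathcal R(Q)$ on $N$. ///

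**THEOREM 3:** A change in the unit of time reduces the theorem to the case $r^0=2$. Let $f^0$ be the sum of $k$ copies of $f_1$ and $n-3k$ copies of $-\frac12(\dot y+y)^2$, all in separate variables.

For each scalar term, (2) reads $\dot y=p-y$, $\dot p=3p$. The segment $N_1=\{|y|\le1,\ p=0\}$ has properties (a) and (b) of Lemma 3, and the constant $Q=1$ gives $\mathcal R(Q)=-3$.

The product $N^k\times N_1^{\,n-3k}$ has dimension $n+k$. It inherits (a) and (b), and it inherits (d) with a block diagonal $Q$. By (c), the map $(x,H)$ from it to $\mathbb R^{n+1}$ is a submersion. The field points strictly inward on every face, so the corners can be rounded while keeping it strictly inward. Call the result $N_*$.

Let $Z$ be a compact neighborhood of $N_*$ on which $\mathcal R(Q)$ is negative definite, and let $K$ be its projection to the state space. Let $K'$ be a compact neighborhood of $\{(x,H_p(x,p))\mid(x,p)\in Z\}$.

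Now let $(f,r)$ be close to $(f^0,2)$ as in the statement. The Hamiltonian of $f$ satisfies $H_p=v$ and $H_x=f_x(x,v)$, where $v$ is the unique solution of $p=-f_v(x,v)$. By the inverse function theorem, this Hamiltonian is $C^2$ close on $Z$ to that of $f^0$. Hence the field (2) is $C^1$ close, and $\mathcal R(Q)$ remains negative definite on $Z$.

By (C), with $\alpha=2$ and $\alpha'=9/4$, there is a forward invariant manifold $N'\subset Z$ which is $C^1$ close to $N_*$. Every point of $N'$ starts a candidate, by Lemma 1. Each of these candidates is a strict relative maximum, by Lemma 2.

Finally, choose an interior point of $N_*$. Choose linear functions $w_2,\dots,w_k$ on $\mathbb R^{2n}$ so that $(x,H,w_2,\dots,w_k)$ are local coordinates on $N_*$ at that point. The inverse function theorem is uniform under small $C^1$ perturbations. Hence there are an open set $O\subset\mathbb R^n$ and a cube $O'\subset\mathbb R^k$, both independent of $(f,r)$, such that the perturbed functions map a subset of $N'$ diffeomorphically onto $O\times O'$.

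For $x\in O$, the preimage of $\{x\}\times O'$ is a $C^1$ embedded $k$-cell in $P(x)$, and $H$ is one of its coordinates. This proves (i), (ii) and (iii). ///

## Footnotes

¹ The set $K$ is not a constraint in (1). It only determines which solutions are counted. Enlarging $K$ enlarges $P(x)$, so Theorem 3 also holds for the unrestricted set used in [5]. When $X=K$ is compact there is no restriction at all.

² These forms define the standard Sol geometry on $M$. Butler and Paternain [7] study undiscounted flows on such manifolds by the same reduction to the coordinates $(a,b,c)$.
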